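\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calM}{\mathcal M}
\newcommand{\spd}[1]{\mathcal S_{++}^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xout}{x_{\mathrm{out}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
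\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Oracle lower bounds for separable smoothing kernels and diagonal metrics
in large-scale convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some Newton-type methods for minimizing $f+g$ use the full Hessian of $f$, but reach $g$ only through infimal convolution with a separable kernel and proximal steps in a diagonal metric. We bound the speed of all such methods when $f$ is a known quadratic with positive definite Hessian $H\in\rr^{n\times n}$ and $g$ is a black-box convex function, not necessarily separable. Let $\kappa_k$ be the best condition number of $H$ relative to a diagonal-plus-rank-$k$ metric, and let $\rho_k=(\sqrt{\kappa_k}-1)/(\sqrt{\kappa_k}+1)$. One fixed diagonal metric reduces the $H$-distance to the solution by the factor $\rho_0^T$ in $T$ steps. Now allow a randomized method $T$ rounds of $m$ queries with arbitrary separable convex kernels, together with all derivatives of the resulting smoothings. We prove that, for every $H$ and every $\eta\in(0,1)$, it cannot guarantee a factor below $(\rho_k-\eta)_+^T$, where $k$ is of order $\kappa_0\eta^{-4}T(T\log n+\log m)$. The two bounds meet for multi-task least squares as the number of tasks grows. When $T(T\log n+\log m)=o(n)$, they also give the limiting optimal factor per round for Toeplitz Hessians with a continuous positive symbol and for Gaussian designs. For a Gaussian design with $N$ observations and $n/N\to\beta\in(0,1)$, this factor is $\sqrt\beta$.
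\end{abstract}

\noindent\textbf{2020 AMS Subject Classification:} 90C60; 90C25; 65K05; 49M15

\section{Introduction}
This paper is about the cost of solving
\begin{equation}\label{eq:prob}
\min_{x\in\rr^n}\ f(x)+g(x),
\end{equation}
where $f$ is a smooth convex loss whose Hessian $H$ we can afford to factorize, and $g$ is a convex regularizer. The proximal Newton method \cite{lee} evaluates the proximal operator of $g$ in the metric $H$. For quadratic $f$, that one evaluation is the whole problem. Practical methods therefore apply simpler operations to $g$, such as proximal steps in a diagonal metric, possibly with a low-rank correction \cite{becker}, or smoothing by infimal convolution \cite{beck,burke}.

Adeoye and Bemporad \cite{adeoye} combine these operations with full Newton solves. They choose a separable, generalized self-concordant kernel $h$, form the smoothing $g_s=g\,\square\,h_\mu$ with $h_\mu=\mu h(\cdot/\mu)$, and iterate
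\begin{equation}\label{eq:score}
x_{t+1}=\prox_{\alpha g}^{D_t}\Bigl(x_t-\bar\alpha_t\,[\nabla^2(f+g_s)(x_t)]^{-1}\nabla(f+g_s)(x_t)\Bigr).
\end{equation}
Here $\alpha,\bar\alpha_t$ are step lengths and $D_t$ is a diagonal metric supplied by the Hessian of $g_s$. The aim is Newton-like convergence without a proximal step in a dense metric. The design leaves much freedom. The kernel need not be quadratic, so its curvature can react to $g$ within a single evaluation. One could also redesign it at each iteration, randomize it, or use higher derivatives of $g_s$. We ask how much all this freedom can gain.

We study the question for a known quadratic $f$ with $H\succ0$, so that Newton solves are exact and free, and for a black-box $g$. A method may minimize $g+\psi$ for any separable convex $\psi$, and it then sees $g$ and the associated smoothing near the relevant points. It makes $T$ rounds of $m$ such queries. Let $\calE$ be the smallest worst-case expected error of a randomized method, in the $H$-norm and for initial error at most one. Let $\kappa_k$ be the best condition number of $H$ relative to a diagonal matrix plus a matrix of rank at most $k$. Theorem~\ref{thm:main} states that, for every $H\succ0$ and $\eta\in(0,1)$,
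\begin{equation}\label{eq:intro}
\left(\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}-\eta\right)_+^T\le\calE\le\left(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\right)^T
\quad\text{if}\quad k\ge \frac{C\kappa_0T}{\eta^4}\,(T\log n+\log m),
\end{equation}
where $C$ is an absolute constant. The upper bound uses one fixed diagonal metric and one query per round. Thus, up to $\eta$ in the rate, nonquadratic kernels, adaptivity, randomization, parallel queries and higher derivatives are together worth no more than a rank-$k$ correction of a fixed diagonal metric. For the three families of Hessians in Section~\ref{sec:examples}, such a correction gains nothing in high dimension, and \eqref{eq:intro} gives the optimal rate. The bound is a worst case over $g$, and our hard functions are not separable. It says nothing about a particular known regularizer such as the $\ell_1$-norm.

The closest earlier result is that of Giselsson and Boyd \cite{giselsson}. They prove the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for Peaceman--Rachford splitting and select a diagonal metric to optimize it. They also show that their bound is tight for that algorithm, on an example with a diagonal Hessian. This leaves open whether other algorithms can beat the best diagonal metric. Woodworth and Srebro \cite{woodworth} prove lower bounds for randomized methods with proximal oracles. Their metric is a multiple of the identity, and every summand of the objective is unknown. The exact bounds of \cite{drori,upadhyaya} concern gradient access to an unknown smooth term. The lower bound of \cite{dragomir} for Bregman methods uses a kernel chosen by the adversary. In our setting the smooth term is given and arbitrary among strongly convex quadratics, and the method chooses the kernels. We know of no earlier lower bound that allows all separable kernels.

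The proof rests on three observations.
\begin{enumerate}
\item The dual of the diagonal scaling problem produces jointly Gaussian vectors $a,b$ that are strongly correlated in the metric $H^{-1}$, although $a^{(i)}$ and $b^{(i)}$ are independent for each coordinate $i$. This is a random counterpart of the Forsythe--Straus criterion for best conditioned matrices \cite{forsythe}.
\item A separable kernel responds to $a$ one coordinate at a time, so its response is almost orthogonal to $b$. Different coordinates are dependent, and the response involves multipliers that depend on all of $a$. A Gaussian Brascamp--Lieb inequality \cite{chen} deals with the first difficulty, and a counting argument based on monotonicity deals with the second.
\item Such pairs can be joined into a chain of penalty terms of which each round uncovers only one. The terms are supported on geometrically shrinking balls, which keeps $k$ polynomial in $T$ although the error in \eqref{eq:intro} is exponentially small.
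\end{enumerate}
Chains of hidden directions are a classical device \cite{nemirovski}. The use of random directions with penalties that ignore small inner products comes from \cite{woodworth}; see \cite{diakonikolas} for parallel queries. Local modifications of a uniformly convex function on small balls also appear in \cite{bai}.

\paragraph*{Paper organization.}
Section~\ref{sec:prelim} fixes notation and states three known tools. Section~\ref{sec:oracle} defines the oracle and states the main theorem. Section~\ref{sec:scheme} gives a scheme that attains the upper bound. Section~\ref{sec:pairs} constructs the Gaussian pairs, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} computes optimal rates for three families of least-squares problems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}
The coordinates of $x\in\rr^n$ are $x^{(i)}$, and $s_+=\max\{s,0\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\spd n$ for the symmetric positive definite matrices, and $\|x\|_H=\ip{Hx}{x}^{1/2}$. For a symmetric matrix $Z$, $\diag(Z)$ is the vector of its diagonal entries and $|Z|=(Z^2)^{1/2}$. The class of proper, closed, convex functions on $\rr^n$ is $\Gamma_0(\rr^n)$. Infimal convolution and the scaled proximal operator are
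\[
(g\,\square\,h)(x)=\inf_w\{g(w)+h(x-w)\},\qquad
\prox_g^Q(x)=\argmin_w\{g(w)+\tfrac12\|w-x\|_Q^2\}.
\]
Two functions have the same \emph{germ} at $y$ if they agree on some neighborhood of $y$. The germ determines the value, the subdifferential and all existing derivatives at $y$.

For an integer $k\ge0$, let $\calM_k$ be the set of $Q\in\spd n$ of the form $D+E$, where $D\in\spd n$ is diagonal and $E$ is symmetric of rank at most $k$. For $H\in\spd n$ put
\[
\kappa(H,Q)=\frac{\lambda_{\max}(Q^{-1}H)}{\lambda_{\min}(Q^{-1}H)},\qquad
\kappa_k(H)=\inf_{Q\in\calM_k}\kappa(H,Q),\qquad
\rho_k(H)=\frac{\sqrt{\kappa_k(H)}-1}{\sqrt{\kappa_k(H)}+1}.
\]
These quantities are nonincreasing in $k$, and $\rho_k(H)=0$ for $k\ge n$. The infimum defining $\kappa_0(H)$ is attained, because it can be restricted to the compact set of diagonal $D$ with $H\preceq D\preceq\kappa(H,I)H$.

We use the following three known results.

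\begin{lemma}[{\cite[Theorem 1(i)]{chen}}]\label{lem:cdp}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with covariance $\Sigma$, where the block $X_i$ has covariance $\Sigma_{ii}$. Let $p_i\ge1$, and suppose that $\Sigma\preceq P$, where $P$ is block diagonal with blocks $p_i\Sigma_{ii}$. Then, for nonnegative measurable functions $f_i$,
\[
\EE\prod_i f_i(X_i)\le\prod_i\bigl(\EE f_i(X_i)^{p_i}\bigr)^{1/p_i}.
\]
\end{lemma}

\begin{lemma}\label{lem:hw}
Let $X,Y$ be jointly Gaussian centered vectors, each with covariance at most $\sigma I$, and let $\EE\|Y\|^2\le1$. There is an absolute constant $c>0$ such that, for $0<\delta\le1$,
\[
\PP\bigl(|\ip XY-\EE\ip XY|>\delta\bigr)\le2\exp(-c\delta^2/\sigma).
\]
\end{lemma}
\begin{proof}
Write $X=A\xi$ and $Y=B\xi$ with $\xi$ standard Gaussian, and put $M=A^\top B$. Then $\|M\|\le\sigma$ and $\|M\|_F^2\le\|A\|^2\|B\|_F^2\le\sigma$. The Hanson--Wright inequality \cite{rudelson} bounds the probability by $2\exp(-c\min\{\delta^2/\|M\|_F^2,\delta/\|M\|\})$.
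\end{proof}

\begin{lemma}\label{lem:patterns}
Let $A_1,\dots,A_N$ be affine functions on $\rr^d$. As $\xi$ ranges over $\rr^d$, the inequalities $A_j(\xi)>0$ take at most $(N+1)^d$ different lists of truth values.
\end{lemma}
\begin{proof}
Discard the constant functions and choose one point for each list. For small $s>0$, these points lie in distinct open regions cut out by the hyperplanes $A_j=s$. There are at most $\sum_{i\le d}\binom Ni\le(N+1)^d$ such regions \cite[Section 6.1]{matousek}.
\end{proof}

\section{Separable regularization as an oracle}\label{sec:oracle}
We allow a kernel to have a nonseparable part of low rank, so that limited-memory quasi-Newton metrics are covered as well.

\begin{definition}[Admissible kernel]\label{def:kernel}
For an integer $r\ge0$, the class $\calK_r$ consists of the functions $\psi\in\Gamma_0(\rr^n)$ of the form $\psi(x)=\Psi(x)+\phi(Ux)$, where
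\begin{enumerate}[label=\textbf{K.\arabic*},ref=K.\arabic*]
\item $\Psi(x)=\sum_{i=1}^n\psi_i(x^{(i)})$ with $\psi_i\in\Gamma_0(\rr)$;
\item\label{k2} $U\in\rr^{r\times n}$, and $\phi\colon\rr^r\to\rr$ is locally Lipschitz.
\end{enumerate}
In particular, $\calK_0$ is the class of all separable functions in $\Gamma_0(\rr^n)$.
\end{definition}

\begin{definition}[Kernel oracle]\label{def:oracle}
Let $g\colon\rr^n\to\rr$ be strongly convex. Given $\psi\in\calK_r$, the oracle returns
\begin{enumerate}[label=(\roman*)]
\item the unique minimizer $y$ of $g+\psi$;
\item the germ of $g$ at $y$;
\item the germ at $0$ of the function $p(v)=\min_x\{g(x+v)+\psi(x)\}$.
\end{enumerate}
\end{definition}
Strong convexity, with no prescribed modulus, ensures that every query has a unique answer. Our upper bound holds for all $g\in\Gamma_0(\rr^n)$.

\paragraph*{Examples.}
The kernel $\psi=\frac12\|\cdot-x\|_Q^2$ with $Q\in\calM_r$ returns $\prox_g^Q(x)$. Bregman proximal steps with a separable generator are queries in $\calK_0$. So is the indicator of a point, which returns the germ of $g$ at that point. If $h$ is separable and $\psi=h_\mu(x-\cdot)$, then $p(v)=(g\,\square\,h_\mu)(x+v)$. One query therefore returns all existing derivatives of the smoothing $g_s$ at $x$, including its full Hessian. An iteration of \eqref{eq:score} with any diagonal $D_t$, or of its Gauss--Newton variant in \cite{adeoye}, thus costs two queries in $\calK_0$.

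\medskip
Fix $H\in\spd n$, let $f(x)=\frac12\|x\|_H^2$, and denote the minimizer of $f+g$ by $x_g$. We measure progress from the starting point $0$. Other starting points and linear terms in $f$ can be absorbed into $g$, since $\calK_r$ is invariant under translations and under addition of linear functions.

\begin{definition}[Minimax error]
A \emph{$(T,m,r)$-method} knows $H$ and draws a random seed. In each of $T$ rounds it submits $m$ kernels in $\calK_r$, chosen from the seed and the answers of earlier rounds. It then outputs a point $\xout$. Its choices are measurable and otherwise unrestricted. We define
\[
\calE(H;T,m,r)=\inf_{\text{methods}}\ \sup_{g}\ \EE\|\xout-x_g\|_H,
\]
where $g\colon\rr^n\to\rr$ ranges over the strongly convex functions with $\|x_g\|_H\le1$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $H\in\spd n$ and $\eta\in(0,1)$, and let $T,m,k\ge1$ and $r\ge0$ be integers with
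\begin{equation}\label{eq:k}
k\ge C\,\kappa_0(H)\,\eta^{-4}\,T\bigl((T+r)\log n+\log m\bigr).
\end{equation}
Then
\begin{equation}\label{eq:main}
(\rho_k(H)-\eta)_+^T\le\calE(H;T,m,r)\le\rho_r(H)^T.
\end{equation}
Moreover, if $\rho_k(H)>\eta$, there is a distribution on strongly convex $C^\infty$ functions $g$ such that, for every $(T,m,r)$-method, with probability at least $1-1/n$,
\begin{equation}\label{eq:whp}
\|x_g\|_H\le1\qquad\text{and}\qquad\|\xout-x_g\|_H\ge(\rho_k(H)-\eta/2)^T.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:rank}
In general $\rho_k$ cannot be replaced by $\rho_r$ in the lower bound, however large $n$ is. Let $n$ be even, $\kappa>9$, and $H=I+uu^\top$ with $u=\sqrt{(\kappa-1)/n}\,(1,\dots,1)^\top$. The vectors $(1,1,\dots,1)$ and $(1,-1,\dots,-1)$ have equal norms in every diagonal metric, so $\kappa_0(H)=\kappa$ and $\rho_0(H)>1/2$. As in \cite{becker}, the problem reduces to a scalar equation. Put $y(s)=\prox_g^I(-su)$. Then $x_g=y(s^\star)$, where $s^\star=\ip u{x_g}\in[-1,1]$ is the zero of the strictly increasing function $s-\ip u{y(s)}$. Since $\|y(s)-x_g\|_H\le\kappa|s-s^\star|$, bisection gives $\calE(H;T,1,0)\le\kappa\,2^{1-T}$.
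\end{remark}

\section{A proximal Newton-type scheme attaining the upper bound}\label{sec:scheme}
Like \eqref{eq:score}, Algorithm~\ref{alg} uses one cheap proximal step and one linear solve per iteration, but it takes them in the opposite order. Its direction is that of the projection methods of He \cite{he} and Solodov and Tseng \cite{solodov}, and its rate is the one known for Peaceman--Rachford splitting \cite{giselsson}. We include the short analysis because \eqref{eq:main} needs the estimate in the $H$-norm with leading constant one.

\begin{algorithm}[ht]
\caption{A proximal step followed by a Newton correction}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\rr^n$, functions $f$ and $g$
\For{$t=0,1,\dots$}
\State $H\gets\nabla^2f(x_t)$; choose a metric $Q$ and put $\kappa\gets\kappa(H,Q)$
\State Multiply $Q$ by a scalar so that $\kappa^{-1/2}H\preceq Q\preceq\kappa^{1/2}H$
\State $y\gets\prox_g^Q(x_t-Q^{-1}\nabla f(x_t))$
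\State $x_{t+1}\gets x_t-\alpha H^{-1}(H+Q)(x_t-y)$, where $\alpha=2\sqrt\kappa/(1+\sqrt\kappa)^2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $f$ be convex with $L_f$-Lipschitz Hessian, let $g\in\Gamma_0(\rr^n)$, and let $x^\star$ solve \eqref{eq:prob}. If $H=\nabla^2f(x_t)\succeq\sigma I$ with $\sigma>0$, then Algorithm~\ref{alg} satisfies
\[
\|x_{t+1}-x^\star\|_H\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\|x_t-x^\star\|_H+\frac{L_f}{\sqrt\sigma}\,\|x_t-x^\star\|^2.
\]
\end{proposition}
\begin{proof}
Let $\bar x=\prox_g^H(x_t-H^{-1}\nabla f(x_t))$, $d=x_t-y$ and $e=x_t-\bar x$. Then $Qd-\nabla f(x_t)\in\partial g(y)$ and $He-\nabla f(x_t)\in\partial g(\bar x)$. Monotonicity of $\partial g$ gives $\ip{Qd-He}{e-d}\ge0$, that is,
\[
\ip{(H+Q)d}{e}\ge\|e\|_H^2+\|d\|_Q^2.
\]
Since $(1+s)^2\le2s/\alpha$ for $s\in[\kappa^{-1/2},\kappa^{1/2}]$, we have $\alpha\|(H+Q)d\|_{H^{-1}}^2\le2\|d\|_Q^2$. Hence
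\[
\|x_{t+1}-\bar x\|_H^2=\|e\|_H^2-2\alpha\ip{(H+Q)d}{e}+\alpha^2\|(H+Q)d\|_{H^{-1}}^2\le(1-2\alpha)\|e\|_H^2,
\]
and $1-2\alpha=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. Monotonicity at $\bar x$ and $x^\star$ gives
\[
\|\bar x-x^\star\|_H\le\|\nabla f(x^\star)-\nabla f(x_t)-H(x^\star-x_t)\|_{H^{-1}}\le\frac{L_f}{2\sqrt\sigma}\|x_t-x^\star\|^2.
\]
Two applications of the triangle inequality complete the proof.
\end{proof}

For quadratic $f$ we have $L_f=0$. Running Algorithm~\ref{alg} from $0$ with a fixed $Q\in\calM_r$, and taking the infimum over $Q$, proves the upper bound in \eqref{eq:main}.

\begin{remark}
For $\alpha=1$, the local estimate stated for \eqref{eq:score} in \cite[Section 6]{adeoye} would give quadratic convergence to the minimizer of $f+g_s+g$. That estimate does not hold as stated. Take $n=1$, $f(x)=\frac12(x-1)^2$, $g(x)=h(x)=\frac12x^2$ and $\mu=1$. Then $g_s(x)=x^2/4$, $D_t=1/2$, and the step rule of \cite{adeoye} gives $\bar\alpha_t=1$. Every iterate after $x_0$ equals $2/9$, whereas the minimizers of $f+g_s+g$ and $f+g$ are $2/5$ and $1/2$. Theorem~\ref{thm:main} limits what any modification of the scheme within our oracle model can achieve. We use no result of \cite{adeoye}.
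\end{remark}

\section{Gaussian pairs adapted to the Hessian}\label{sec:pairs}
\subsection{A dual certificate for diagonal scaling}
We first express the failure of diagonal preconditioning as a property of two random vectors.

\begin{lemma}\label{lem:pair}
Let $H\in\spd n$ and $k\ge1$, and suppose that $\tau\coloneqq(\kappa_k(H)-1)/(\kappa_k(H)+1)>0$. There is a centered Gaussian vector $(a,b)\in\rr^{2n}$ such that, with $\hat a=H^{-1/2}a$ and $\hat b=H^{-1/2}b$:
\begin{enumerate}[label=(\roman*)]
\item $\EE\|\hat a\|^2=\EE\|\hat b\|^2=1$ and $\EE\ip{\hat a}{\hat b}=\tau$;
\item the covariance of $(\hat a,\hat b)$ is at most $(4/k)I_{2n}$;
\item for each $i$, the variables $a^{(i)}$ and $b^{(i)}$ are independent and have the same variance.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\tau>0$, we have $k<n$. Let $j=\lceil k/2\rceil$. We claim that, for every real diagonal $D$, the matrix $I-H^{1/2}DH^{1/2}$ has at least $j$ eigenvalues of modulus at least $\tau$.

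Suppose not. Replacing at most $j-1$ eigenvalues of $H^{1/2}DH^{1/2}$ by $1$ gives a symmetric matrix $P$ with spectrum in $(1-\tau,1+\tau)$. Then $Q=H^{1/2}P^{-1}H^{1/2}\succ0$ satisfies
\[
\kappa(H,Q)<\frac{1+\tau}{1-\tau}=\kappa_k(H),
\]
and $Q^{-1}-D$ has rank at most $j-1$. The matrix $D$ is positive definite on the kernel of $Q^{-1}-D$, so at most $j-1$ of its diagonal entries are nonpositive. Replace these by $1$ to get $D'\succ0$. Then $Q-D'^{-1}=Q(D'-Q^{-1})D'^{-1}$ has rank at most $2j-2\le k$. Thus $Q\in\calM_k$, a contradiction.

Let $\mathcal Z$ be the compact convex set of symmetric $Z$ with $\|Z\|\le1/j$ and $\tr|Z|\le1$. Averaging $j$ signed eigenprojections given by the claim shows that
\begin{equation}\label{eq:kyfan}
\max_{Z\in\mathcal Z}\tr\bigl(Z(I-H^{1/2}DH^{1/2})\bigr)\ge\tau\qquad\text{for every diagonal }D.
\end{equation}
The image of $\mathcal Z$ under $Z\mapsto(\diag(H^{1/2}ZH^{1/2}),\tr Z)$ must contain $(0,\tau)$. Otherwise, strict separation gives a scalar $s$ and a diagonal $D$ with
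\[
s\tr Z-\tr(DH^{1/2}ZH^{1/2})<s\tau\qquad\text{for all }Z\in\mathcal Z.
\]
Taking $Z=0$ shows that $s>0$, and division by $s$ contradicts \eqref{eq:kyfan}.

Fix $Z\in\mathcal Z$ with $\diag(H^{1/2}ZH^{1/2})=0$ and $\tr Z=\tau$. As $\tr|Z|\le1\le n/j$, the segment from $|Z|$ to $I/j$ contains a matrix $S$ of trace one. We have $0\preceq S\pm Z\preceq(2/j)I$, and therefore
\[
0\preceq\begin{pmatrix}S&Z\\Z&S\end{pmatrix}\preceq\frac4kI_{2n}.
\]
Let $(\hat a,\hat b)$ be centered Gaussian with this covariance. Then (i) and (ii) hold. The vectors $a,b$ have the same covariance, and $\EE\,ab^\top=H^{1/2}ZH^{1/2}$ has zero diagonal. This gives (iii).
\end{proof}

\subsection{The response of a separable kernel}
A Newton solve turns $a$ into $H^{-1}a$, whose expected inner product with $b$ is $\tau$. The next result shows that a separable kernel is very unlikely to produce a vector so well aligned with $b$. This remains true when a limited number of real parameters are tuned with full knowledge of $(a,b)$.

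\begin{proposition}\label{prop:decouple}
Let $n\ge9$. Let $(a,b)\in\rr^{2n}$ be centered Gaussian with covariance at most $\Lambda I_{2n}$, and suppose that it satisfies Lemma~\ref{lem:pair}(iii). Fix $\Psi\in\calK_0$ and a subspace $W\subseteq\rr^n$ of dimension at most $d$. Define
\[
\mathcal U(a)=\{u\in\rr^n:\ \lambda a+w-\sigma u\in\partial\Psi(u)\ \text{for some }\lambda\in\rr,\ \sigma>0,\ w\in W\}.
\]
If $\eps,\delta\in(0,1]$ and $\eps\delta\ge1/n$, then, outside an event of probability at most $n^{8(d+3)}\exp(-\eps\delta/(4\Lambda))$,
\begin{equation}\label{eq:decouple}
\ip bu<\frac\eps2\|u\|^2+\delta\qquad\text{for all }u\in\mathcal U(a).
\end{equation}
\end{proposition}
\begin{proof}
Put $G(s,t)=st-\eps t^2/2$. We must bound $\sum_iG(b^{(i)},u^{(i)})$. Let $v_i\le\Lambda$ be the common variance of $a^{(i)}$ and $b^{(i)}$. Indices with $v_i=0$ contribute nonpositive terms, and we omit them from now on.

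\emph{Step 1: rounding the response.}
Let $J=8n^2$ and $\ell_j=(2j/J-1)/\eps$ for $0\le j\le J$. For $t\in\rr$ define $[t]=\ell_j$, where $j$ is the number of the points $\ell_0,\dots,\ell_{J-1}$ that are smaller than $t$. This clips $t$ to $[-1/\eps,1/\eps]$ and rounds up to the grid. If $|s|\le1$, clipping $t$ does not decrease $G(s,t)$, and $G(s,\cdot)$ is $2$-Lipschitz on that interval. Therefore
\begin{equation}\label{eq:round}
G(s,t)\le G(s,[t])+\frac4{\eps J}\le G(s,[t])+\frac\delta{2n}\qquad(|s|\le1,\ t\in\rr).
\end{equation}

\emph{Step 2: counting patterns.}
For $0\le j<J$ let
\[
\pi_{ij}=\inf\{s:\ s\in\partial\psi_i(t)\text{ for some }t>\ell_j\}\in[-\infty,+\infty].
\]
If $u\in\mathcal U(a)$ has parameters $(\lambda,\sigma,w)$, then
\begin{equation}\label{eq:threshold}
u^{(i)}>\ell_j\iff\lambda a^{(i)}+w^{(i)}-\sigma\ell_j>\pi_{ij}.
\end{equation}
Indeed, $\lambda a^{(i)}+w^{(i)}-\sigma u^{(i)}$ lies in $\partial\psi_i(u^{(i)})$. It is at least $\pi_{ij}$ if $u^{(i)}>\ell_j$, by definition. It is at most $\pi_{ij}$ if $u^{(i)}\le\ell_j$, by monotonicity. Since $\sigma>0$, \eqref{eq:threshold} follows.

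For each $i$, split $\rr$ into $M=n(J+2)$ intervals of equal probability under the law of $a^{(i)}$. The \emph{pattern} of $(\lambda,\sigma,w)$ is the list of truth values of
\begin{equation}\label{eq:pattern}
\lambda\xi+w^{(i)}-\sigma\ell_j>\pi_{ij},
\end{equation}
over all $i$, all $0\le j<J$, and all $M-1$ finite endpoints $\xi$ of the intervals for $i$. The set of possible patterns is not random. Inequalities with infinite $\pi_{ij}$ have constant truth values. By Lemma~\ref{lem:patterns} and $nJM\le80n^6\le n^8$, there are at most $n^{8(d+2)}$ patterns.

Fix a possible pattern. Call an interval for $i$ \emph{clean} if it is bounded and, for each $j$, \eqref{eq:pattern} has the same truth value at its two endpoints. For fixed $i,j$, the truth value changes at most once as $\xi$ increases. Hence at most $J+2$ intervals for $i$ are not clean, and their total probability is at most $1/n$. On a clean interval all the truth values are constant. By \eqref{eq:threshold}, each clean interval thus has a label $\ell$, determined by the pattern, such that $[u^{(i)}]=\ell$ whenever $a^{(i)}$ lies in that interval and the parameters of $u$ have this pattern. Define
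\[
F_i(\xi,s)=\begin{cases}G(s,\ell)&\text{if $\xi$ lies in a clean interval with label $\ell$},\\[2pt] s^2/(2\eps)&\text{otherwise}.\end{cases}
\]
Note that $s^2/(2\eps)=\max_tG(s,t)$. If $\|b\|_\infty\le1$, then \eqref{eq:round} gives
\begin{equation}\label{eq:dominate}
\ip bu-\frac\eps2\|u\|^2\le\sum_iF_i(a^{(i)},b^{(i)})+\frac\delta2
\end{equation}
for every $u\in\mathcal U(a)$ whose parameters have this pattern.

\emph{Step 3: an exponential moment.}
For each real $\ell$,
\[
\EE\exp\Bigl(\frac\eps{2v_i}G(b^{(i)},\ell)\Bigr)=\exp\Bigl(-\frac{\eps^2\ell^2}{8v_i}\Bigr)\le1,
\qquad
\EE\exp\Bigl(\frac{(b^{(i)})^2}{4v_i}\Bigr)=\sqrt2.
\]
Since $a^{(i)}$ and $b^{(i)}$ are independent, conditioning on $a^{(i)}$ yields
\[
\EE\exp\Bigl(\frac\eps{2v_i}F_i(a^{(i)},b^{(i)})\Bigr)\le1+\frac{\sqrt2-1}n.
\]
Apply Lemma~\ref{lem:cdp} to $X_i=(a^{(i)},b^{(i)})$ with $p_i=\Lambda/v_i\ge1$. Its hypothesis holds because $p_i\Sigma_{ii}=\Lambda I_2$. We obtain
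\[
\EE\exp\Bigl(\frac\eps{2\Lambda}\sum_iF_i(X_i)\Bigr)\le\Bigl(1+\frac{\sqrt2-1}n\Bigr)^n\le2.
\]
By Markov's inequality, $\sum_iF_i(X_i)\ge\delta/2$ has probability at most $2e^{-\eps\delta/(4\Lambda)}$. Also $\PP(\|b\|_\infty>1)\le2ne^{-1/(2\Lambda)}$. In view of \eqref{eq:dominate}, a union bound over the patterns shows that \eqref{eq:decouple} holds outside an event of probability at most
\[
\bigl(2n^{8(d+2)}+2n\bigr)e^{-\eps\delta/(4\Lambda)}\le n^{8(d+3)}e^{-\eps\delta/(4\Lambda)}.\qedhere
\]
\end{proof}

We also need the elementary counterpart for independent vectors. If $\xi$ is centered Gaussian with covariance at most $\Lambda I$ and is independent of $u$, then
\begin{equation}\label{eq:indep}
\PP\Bigl(\ip\xi u\ge\frac\eps2\|u\|^2+\delta\Bigr)\le e^{-\eps\delta/\Lambda}.
\end{equation}
This follows from the Gaussian tail bound and $(\frac\eps2\|u\|^2+\delta)^2\ge2\eps\delta\|u\|^2$.

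\section{Complexity analysis}\label{sec:lower}
We now prove the lower bound in Theorem~\ref{thm:main}. Assume \eqref{eq:k}, and assume that $\rho\coloneqq\rho_k(H)>\eta$, since otherwise there is nothing to prove. In particular $1\le k<n$. A positive diagonal change of variables preserves $\calK_r$, the oracle model and all the numbers $\kappa_j(H)$. We may therefore suppose that
\begin{equation}\label{eq:normal}
I\preceq H\preceq\kappa_0I,\qquad\kappa_0=\kappa_0(H).
\end{equation}

\paragraph*{Parameters.}
The number $\tau$ of Lemma~\ref{lem:pair} equals $2\rho/(1+\rho^2)$. Set
\[
\theta=\rho-\frac\eta2,\quad
\gamma=\sqrt{1-\theta\tau},\quad
\delta=\frac{\theta(\tau(1+\theta^2)-2\theta)}8,\quad
\eps=\frac\delta{4T},\quad
\Lambda=\frac{4\kappa_0}k.
\]
Expanding the definitions gives the two identities
\begin{equation}\label{eq:identities}
\theta(\tau-\theta)-\theta^2\gamma^2=8\delta,\qquad
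1-2\theta\tau+\theta^2=(1-\theta^2)\gamma^2-8\delta.
\end{equation}
The left side of the second is nonnegative, so $8\delta\le\gamma^2\le1$. Since $\eta/2<\theta<1-\eta/2$, we also have
\[
8\delta=\frac{2\theta(\rho-\theta)(1-\rho\theta)}{1+\rho^2}\ge\frac\eta2\,\theta(1-\theta)\ge\frac{\eta^2}8.
\]
Consequently \eqref{eq:k} implies
\begin{equation}\label{eq:exponent}
\frac{\eps\delta}{4\Lambda}=\frac{\delta^2k}{64T\kappa_0}\ge2^{-18}C\bigl((T+r)\log n+\log m\bigr).
\end{equation}
Throughout this section $C$ is a sufficiently large absolute constant. From $k<n$ and \eqref{eq:k} we then get $n\ge\max\{9,T,2/\eta\}$ and $\eps\delta\ge1/n$.

\paragraph*{The hard function.}
Draw $T+1$ independent copies $(a_t,b_t)$ of the pair in Lemma~\ref{lem:pair}. Then modify the last one: multiply $a_{T+1}$ by $\gamma$ and set $b_{T+1}=0$. By \eqref{eq:normal}, each pair has covariance at most $\Lambda I_{2n}$. Let $z_0=0$ and, for $1\le t\le T+1$, define
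\begin{align*}
d_t&=a_t-\theta b_t,& H_t&=H+2\eps\bigl(1+(T-t)_+\bigr)I,\\
z_t&=z_{t-1}+\theta^{t-1}H_t^{-1}d_t,& u_t(x)&=\theta^{1-t}(x-z_{t-1}).
\end{align*}
The point $z_t$ depends only on the first $t$ pairs. For $1\le t\le T$ let
\[
q_t(x)=\theta\ip{b_t-a_{t+1}}{u_t(x)}-\eps\|u_t(x)\|^2-2\delta.
\]
Fix a convex $C^\infty$ function $\chi\colon\rr\to\rr$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[\delta,\infty)$. Thus $0\le\chi'\le1$. Define
\begin{equation}\label{eq:hard}
g_t(x)=(T+1)\eps\|x\|^2-\ip{a_1}x+\sum_{s=1}^{t-1}\theta^{2s-2}\chi(q_s(x))\qquad(1\le t\le T+1),
\end{equation}
and let $g=g_{T+1}$. The truncation $g_t$ depends only on $a_t$ and the first $t-1$ pairs. Its gradient is
\begin{equation}\label{eq:grad}
\nabla g_t(x)=2(T+1)\eps x-a_1+\sum_{s=1}^{t-1}\chi'(q_s(x))\bigl[\theta^s(b_s-a_{s+1})-2\eps(x-z_{s-1})\bigr].
\end{equation}
The Hessian of the $s$-th summand in \eqref{eq:hard} is
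\[
\theta^{2s-2}\chi''(q_s)\nabla q_s\nabla q_s^\top-2\eps\chi'(q_s)I\succeq-2\eps I.
\]
Hence, for every realization, each $g_t$ is $C^\infty$ and $2\eps$-strongly convex.

\paragraph*{Location of the minimizer.}
With high probability all penalty terms are in the linear range of $\chi$ at $z_{T+1}$. This identifies the minimizer exactly.

\begin{proposition}\label{prop:solution}
With probability at least $1-1/(3n)$,
\[
x_g=z_{T+1},\qquad\|x_g\|_H^2\le\gamma^2-7\delta,\qquad\|H_{T+1}^{-1}a_{T+1}\|_H^2\ge\gamma^2-2\delta.
\]
\end{proposition}
\begin{proof}
A hat denotes multiplication by $H^{-1/2}$. Put $R_s=H^{1/2}H_s^{-1}H^{1/2}$. By \eqref{eq:normal}, $H\preceq H_s\preceq(1+\delta/2)H$, so $(1-\delta/2)I\preceq R_s\preceq I$. For $1\le t\le T+1$ let
\[
Y_t=H^{1/2}u_t(z_{T+1})=\sum_{s=t}^{T+1}\theta^{s-t}R_s\hat d_s.
\]
The summands are independent and centered, and each has covariance at most $(8/k)I$. Thus $Y_t$ has covariance at most $(16T/k)I$, as does $\hat b_t-\hat a_{t+1}$.

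By Lemma~\ref{lem:pair}(i) and \eqref{eq:identities}, $\EE\|\hat d_s\|^2=(1-\theta^2)\gamma^2-8\delta$ for $s\le T$, while $\EE\|\hat d_{T+1}\|^2=\gamma^2$. Summing the geometric series gives
\begin{equation}\label{eq:means1}
\EE\|Y_t\|^2\le\gamma^2-8\delta\quad(t\le T),\qquad
\gamma^2-\delta\le\EE\|Y_{T+1}\|^2\le\gamma^2.
\end{equation}
For every $t\le T$, including $t=T$, we have $\EE\ip{\hat b_t}{\hat d_t}=\tau-\theta$ and $\EE\ip{\hat a_{t+1}}{\hat d_{t+1}}=\gamma^2$. All these vectors have mean square norm at most one. Inserting $R_t$ or $R_{t+1}$ therefore changes each expectation by at most $\delta/2$. By independence and \eqref{eq:identities},
\begin{equation}\label{eq:means2}
\theta\,\EE\ip{\hat b_t-\hat a_{t+1}}{Y_t}
=\theta\,\EE\ip{\hat b_t}{R_t\hat d_t}-\theta^2\,\EE\ip{\hat a_{t+1}}{R_{t+1}\hat d_{t+1}}\ge7\delta.
\end{equation}
By Lemma~\ref{lem:hw}, the $2T+1$ random variables in \eqref{eq:means1} and \eqref{eq:means2} are all within $\delta$ of their means, except with probability at most
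\[
2(2T+1)\exp\bigl(-c\delta^2k/(16T)\bigr)\le\frac1{3n}.
\]
The last inequality uses \eqref{eq:exponent} and $T\le n$. We work on this event.

For $t\le T$ we have $\|u_t(z_{T+1})\|\le\|Y_t\|\le1$, and so $q_t(z_{T+1})\ge6\delta-\eps-2\delta\ge\delta$. All factors $\chi'$ in \eqref{eq:grad} then equal one at $z_{T+1}$, which gives
\[
\nabla(f+g)(z_{T+1})=(H+2\eps I)z_{T+1}+2\eps\sum_{t=1}^Tz_{t-1}-\sum_{s=1}^{T+1}\theta^{s-1}d_s.
\]
The increment $z_s-z_{s-1}$ occurs in exactly $(T-s)_+$ of the points $z_0,\dots,z_{T-1}$. The right side is therefore
\[
\sum_{s=1}^{T+1}\bigl(H_s(z_s-z_{s-1})-\theta^{s-1}d_s\bigr)=0.
\]
Hence $x_g=z_{T+1}$. The norm bounds follow from \eqref{eq:means1}, because $\|z_{T+1}\|_H=\|Y_1\|$ and $\|H_{T+1}^{-1}a_{T+1}\|_H=\|Y_{T+1}\|$.
\end{proof}

\paragraph*{One term per round.}
Fix a $(T,m,r)$-method whose seed is independent of the pairs. Its \emph{truncated run} is the run in which the queries of round $t$ are answered by the oracle of $g_t$. In this run, the queries of round $t$ depend only on the seed and the first $t-1$ pairs. The answers of round $t$ depend in addition on $a_t$.

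\begin{proposition}\label{prop:run}
With probability at least $1-1/(3n)$, the truncated run coincides with the run on $g$.
\end{proposition}
\begin{proof}
Let $\psi=\Psi+\phi(U\cdot)$ be a query in round $t$ of the truncated run, and let $y$ be the minimizer of $g_t+\psi$. We show that, with high probability, for all $s\in\{t,\dots,T\}$,
\begin{equation}\label{eq:inactive}
\ip{b_s}{u_s(y)}<\frac\eps2\|u_s(y)\|^2+\delta,\qquad
-\ip{a_{s+1}}{u_s(y)}<\frac\eps2\|u_s(y)\|^2+\delta.
\end{equation}
The vector $u_s(y)$ is independent of $a_{s+1}$. If $s>t$, it is also independent of $b_s$. Thus \eqref{eq:indep} applies to all these inequalities except the one involving $b_t$.

For that one we use the optimality condition at $y$. By \ref{k2}, there is $L$ with $\phi(Ux)\le\phi(Uy)+L\|U(x-y)\|$ for $x$ near $y$. So $y$ is a local, and hence global, minimizer of the convex function $g_t+\Psi+L\|U(\cdot-y)\|$. The subdifferential sum rule gives
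\[
-\nabla g_t(y)\in\partial\Psi(y)+\range U^\top.
\]
Define
\[
W=\spn\{a_s,b_s,z_s:1\le s<t\}+\range U^\top,\qquad
\widetilde\Psi(u)=\theta^{1-t}\Psi(z_{t-1}+\theta^{t-1}u).
\]
Then $\dim W\le3(T-1)+r$, $\widetilde\Psi\in\calK_0$, and $\partial\widetilde\Psi(u_t(y))=\partial\Psi(y)$. By \eqref{eq:grad}, $\nabla g_t(y)\in\sigma' y+\rr a_t+W$ for some $\sigma'\ge2\eps$. Substituting $y=z_{t-1}+\theta^{t-1}u_t(y)$, we obtain
\[
\lambda a_t+w-\sigma u_t(y)\in\partial\widetilde\Psi(u_t(y))\qquad\text{for some }\lambda\in\rr,\ \sigma>0,\ w\in W.
\]
Both $W$ and $\widetilde\Psi$ are determined by the seed and the first $t-1$ pairs. Conditionally on these, Proposition~\ref{prop:decouple} applies to $(a_t,b_t)$ and gives the remaining inequality in \eqref{eq:inactive}.

There are $mT$ queries. By \eqref{eq:exponent}, the probability that \eqref{eq:inactive} fails for at least one of them is at most
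\[
mT\bigl(n^{8(3T+r)}+2T\bigr)e^{-\eps\delta/(4\Lambda)}\le\frac1{3n}.
\]

Suppose that \eqref{eq:inactive} holds for every query. Adding the two inequalities and using $0<\theta<1$ gives $q_s(y)<0$ for all $s\ge t$. Hence $g=g_t$ on an open neighborhood $V$ of $y$. By convexity, $y$ also minimizes $g+\psi$, so items (i) and (ii) of Definition~\ref{def:oracle} are the same for $g$ and $g_t$.

For item (iii), let $y(v)$ minimize $g_t(\cdot+v)+\psi$. Strong convexity of $g_t$ and monotonicity of $\partial\psi$ give
\[
2\eps\|y(v)-y\|\le\|\nabla g_t(y+v)-\nabla g_t(y)\|.
\]
For small $v$ the point $y(v)+v$ thus lies in $V$. Then $y(v)$ also minimizes $g(\cdot+v)+\psi$, with the same value. So every answer in the truncated run is the answer of the oracle of $g$, and induction on the rounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound was proved in Section~\ref{sec:scheme}. For the lower bound, let $\xout$ be the output of the truncated run, and write
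\[
H^{1/2}(z_{T+1}-\xout)=\theta^T(Y+v),\qquad Y=H^{1/2}H_{T+1}^{-1}a_{T+1},\quad v=\theta^{-T}H^{1/2}(z_T-\xout).
\]
The vector $Y$ is centered Gaussian with covariance at most $(4/k)I$, and it is independent of $v$. Its projection onto $\rr v$ has squared length at most $\delta$, except with probability $2e^{-\delta k/8}\le1/(3n)$. Outside this exceptional event, $\|Y+v\|^2\ge\|Y\|^2-\delta$.

Let $R=(\gamma^2-3\delta)^{1/2}>0$. Combining the last estimate with Propositions~\ref{prop:solution} and~\ref{prop:run}, we find that, with probability at least $1-1/n$, the run on $g$ satisfies
\[
\|x_g\|_H\le R\qquad\text{and}\qquad\|\xout-x_g\|_H\ge\theta^TR.
\]
This holds for every method. Now replace $g$ by $R^{-2}g(R\,\cdot)$. The minimizer is divided by $R$, and a query $\psi$ to the new function is equivalent to the query $R^2\psi(\cdot/R)\in\calK_r$ to the old one. This proves \eqref{eq:whp}.

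By averaging, for each method there is a fixed $g$ with $\|x_g\|_H\le1$ on which the expected error is at least $(1-1/n)\theta^T$. Finally, $n\ge2/\eta$ gives $(1-1/n)\theta^T\ge(\theta-\eta/2)\theta^{T-1}\ge(\rho-\eta)^T$.
\end{proof}

\section{Structured least-squares problems}\label{sec:examples}
Theorem~\ref{thm:main} is sharp whenever corrections of rank $k$ do not improve the best diagonal metric. We verify this, exactly or in the limit, for three families.

\subsection{Multi-task regression}
Let $A\in\rr^{p\times d}$ have full column rank and let $H_0=A^\top A$. The loss $\frac12\|AX-B\|_F^2$ for $N$ tasks has Hessian $I_N\otimes H_0$. The regularizer may couple the tasks arbitrarily.

\begin{corollary}\label{cor:multi}
For every $H_0\in\spd d$ and all fixed $T,m\ge1$ and $r\ge0$,
\[
\lim_{N\to\infty}\calE(I_N\otimes H_0;T,m,r)=\rho_0(H_0)^T.
\]
\end{corollary}
\begin{proof}
Let $H=I_N\otimes H_0$. We claim that $\kappa_k(H)=\kappa_0(H_0)$ when $N>2k$. Repeating the best diagonal metric in every block gives ``$\le$''. Suppose that $Q=D+E\in\calM_k$ satisfies $H\preceq Q\preceq KH$ with $K<\kappa_0(H_0)$. Each diagonal block $D_j$ of $D$ violates $H_0\preceq D_j$ or $D_j\preceq KH_0$. More than $k$ blocks violate the same inequality. Choose a violating vector in each of them. Some nonzero linear combination of these vectors lies in $\ker E$, and it violates the corresponding inequality for $Q$. This contradiction proves the claim.

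For fixed $\eta$, \eqref{eq:k} holds with $k=O(\log N)$. Apply Theorem~\ref{thm:main}, and let $N\to\infty$ and then $\eta\to0$.
\end{proof}

Algorithm~\ref{alg} with the best fixed diagonal metric is thus minimax optimal in this limit, including the leading constant, for every design of full column rank.

\subsection{Deconvolution and Gaussian designs}
For the other two families we use a criterion that compares the two ends of the spectrum.

\begin{lemma}\label{lem:flat}
Let $X_+,X_-$ be nonzero positive semidefinite matrices with $\|X_\pm\|\le\sigma$. Suppose that $\diag(X_+)\le\zeta\diag(X_-)$ entrywise, where $\zeta\ge1$. Then
\[
\kappa_k(H)\ge\frac{\tr(HX_+)}{\zeta\,\bigl(\tr(HX_-)+4k\sigma\|H\|\bigr)}.
\]
\end{lemma}
\begin{proof}
Let $Q=D+E\in\calM_k$ satisfy $H\preceq Q\preceq KH$, and put $B=K\|H\|$. Since $D\preceq BI$ on $\ker E$, at most $k$ entries of $D$ exceed $B$. Replace them by $B$ to get $D'$. Then $Q-D'$ has rank at most $2k$ and norm at most $B$, so $|\tr((Q-D')X_\pm)|\le2k\sigma B$. Therefore
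\[
\tr(HX_+)\le\tr(QX_+)\le\zeta\tr(D'X_-)+2k\sigma B\le\zeta K\bigl(\tr(HX_-)+4k\sigma\|H\|\bigr).\qedhere
\]
\end{proof}

For an even continuous function $\Phi$ on $[-\pi,\pi]$ with Fourier coefficients $\widehat\Phi_j$, let $\mathcal T_n(\Phi)$ be the $n\times n$ Toeplitz matrix with entries $\widehat\Phi_{i-j}$. In least-squares deconvolution with a finite filter and a fully observed output, the Hessian has this form, and $\Phi$ is the squared modulus of the frequency response.

\begin{corollary}\label{cor:limits}
Let $T,m\ge1$ and $r\ge0$ depend on $n$ in such a way that
\begin{equation}\label{eq:regime}
T\bigl((T+r)\log n+\log m\bigr)=o(n).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $H_n=\mathcal T_n(\Phi)$ with $\Phi$ even, continuous and positive, then
\[
\calE(H_n;T,m,r)^{1/T}\to\frac{\sqrt{\max\Phi}-\sqrt{\min\Phi}}{\sqrt{\max\Phi}+\sqrt{\min\Phi}}.
\]
\item If $H_n=A^\top A/N$, where $A\in\rr^{N\times n}$ has independent standard Gaussian entries and $n/N\to\beta\in(0,1)$, then $\calE(H_n;T,m,r)^{1/T}\to\sqrt\beta$ in probability.
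\end{enumerate}
In both cases Algorithm~\ref{alg}, with $Q$ a multiple of the identity, attains the limiting rate.
\end{corollary}
\begin{proof}
Let $K=\max\Phi/\min\Phi$ in case (i), and $K=(1+\sqrt\beta)^2/(1-\sqrt\beta)^2$ in case (ii). We show that
\begin{equation}\label{eq:squeeze}
\kappa(H_n,I)\le K+o(1),\qquad\kappa_{k_n}(H_n)\ge K-o(1)\quad\text{whenever }k_n=o(n),
\end{equation}
in probability in case (ii). This suffices. For fixed $\eta$, the first bound and \eqref{eq:regime} allow $k=o(n)$ in \eqref{eq:k}, and the result follows from Theorem~\ref{thm:main} as $\eta\to0$.

(i) The spectrum of $H_n$ lies in $[\min\Phi,\max\Phi]$, which gives the first bound. Let $\varphi_\pm$ be even, continuous and nonnegative with mean one, and put $X_\pm=\mathcal T_n(\varphi_\pm)/n$. These matrices are positive semidefinite, have norm $O(1/n)$, and have all diagonal entries equal to $1/n$. By Parseval's identity,
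\[
\tr(H_nX_\pm)=\sum_{|j|<n}\Bigl(1-\frac{|j|}n\Bigr)\widehat\Phi_j\,(\widehat{\varphi_\pm})_j\to\frac1{2\pi}\int_{-\pi}^\pi\Phi\varphi_\pm.
\]
Apply Lemma~\ref{lem:flat} with $\zeta=1$. Then let $\varphi_+$ and $\varphi_-$ concentrate at maximizers and minimizers of $\Phi$, respectively.

(ii) The empirical spectral distribution of $H_n$ converges to the Marchenko--Pastur law, whose support is $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$, and the extreme eigenvalues converge to the endpoints \cite{silverstein}. This gives the first bound. Fix $s\in(0,1/2)$ and put $p=\lfloor sn\rfloor$. Let $pX_+$ and $pX_-$ be the orthogonal projections onto the eigenvectors of the $p$ largest and the $p$ smallest eigenvalues. By orthogonal invariance, each diagonal entry of these projections has the $\mathrm{Beta}(p/2,(n-p)/2)$ law. Chi-square tail bounds and a union bound show that all these entries are $s+o(1)$, uniformly, in probability. Lemma~\ref{lem:flat} thus applies with $\zeta=1+o(1)$ and $\sigma=1/p$. The limits of $\tr(H_nX_\pm)$ approach the endpoints of the support as $s\to0$, which proves \eqref{eq:squeeze}.
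\end{proof}

As an illustration, the sparse-group lasso experiments of \cite{adeoye} draw features with correlation matrix $(2^{-|i-j|})_{ij}$. Its symbol ranges from $1/3$ to $3$. With this matrix as Hessian and a black-box regularizer, the optimal factor per round tends to $1/2$ in the regime \eqref{eq:regime}. Since \eqref{eq:score} uses two rounds per iteration, no choice of separable kernels, diagonal metrics and step lengths can guarantee it a factor below $1/4-o(1)$ per iteration over $o(\sqrt{n/\log n})$ iterations.

\section{Conclusion}\label{sec:conclusion}
For a known strongly convex quadratic loss and a black-box regularizer, we compared all methods based on separable convex kernels with a scheme that uses one fixed metric. Up to $\eta$ in the rate, their advantage is at most that of a correction to the metric of the rank given in \eqref{eq:k}. For the three families of Section~\ref{sec:examples}, the advantage vanishes in the stated high-dimensional limits. A faster guarantee there requires further assumptions on $g$ or a richer class of kernels.

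Several questions remain. Remark~\ref{rem:rank} shows that some low-rank correction is necessary, but we do not know whether the factor $\kappa_0$ or the quadratic dependence on $T$ in \eqref{eq:k} is. The lower bound is empty once $k\ge n$, so it does not exclude eventual superlinear convergence in a fixed dimension. We have also not treated singular Hessians, which arise in overparameterized models, or kernels that are separable only across groups of coordinates.

\begin{thebibliography}{99}
\bibitem{adeoye} A.~D. Adeoye and A. Bemporad, \emph{Self-concordant smoothing in proximal quasi-Newton algorithms for large-scale convex composite optimization}, arXiv:2309.01781.

\bibitem{bai} C.~S. Bai, \emph{Tight lower bounds under matched high-order H\"older smoothness and uniform convexity}, arXiv:2611.05527.

\bibitem{silverstein} Z. Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

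\bibitem{beck} A. Beck and M. Teboulle, \emph{Smoothing and first order methods: a unified framework}, SIAM J. Optim. 22 (2012), pp. 557--580.

\bibitem{becker} S. Becker, J. Fadili, and P. Ochs, \emph{On quasi-Newton forward-backward splitting: proximal calculus and convergence}, SIAM J. Optim. 29 (2019), pp. 2445--2481.

\bibitem{burke} J.~V. Burke and T. Hoheisel, \emph{Epi-convergence properties of smoothing by infimal convolution}, Set-Valued Var. Anal. 25 (2017), pp. 1--23.

\bibitem{chen} W.-K. Chen, N. Dafnis, and G. Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math. 280 (2015), pp. 643--689; arXiv:1306.2410.

\bibitem{diakonikolas} J. Diakonikolas and C. Guzm\'an, \emph{Lower bounds for parallel and randomized convex optimization}, J. Mach. Learn. Res. 21 (2020).

\bibitem{dragomir} R.-A. Dragomir, A.~B. Taylor, A. d'Aspremont, and J. Bolte, \emph{Optimal complexity and certification of Bregman first-order methods}, Math. Program. 194 (2022), pp. 41--83.

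\bibitem{drori} Y. Drori and A. Taylor, \emph{On the oracle complexity of smooth strongly convex minimization}, J. Complexity 68 (2022), 101590.

\bibitem{forsythe} G.~E. Forsythe and E.~G. Straus, \emph{On best conditioned matrices}, Proc. Amer. Math. Soc. 6 (1955), pp. 340--345.

\bibitem{giselsson} P. Giselsson and S. Boyd, \emph{Linear convergence and metric selection for Douglas--Rachford splitting and ADMM}, IEEE Trans. Automat. Control 62 (2017), pp. 532--544; arXiv:1410.8479.

\bibitem{he} B. He, \emph{A new method for a class of linear variational inequalities}, Math. Program. 66 (1994), pp. 137--144.

\bibitem{lee} J.~D. Lee, Y. Sun, and M.~A. Saunders, \emph{Proximal Newton-type methods for minimizing composite functions}, SIAM J. Optim. 24 (2014), pp. 1420--1443.

\bibitem{matousek} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{nemirovski} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

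\bibitem{rudelson} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. 18 (2013), no. 82.

\bibitem{solodov} M.~V. Solodov and P. Tseng, \emph{Modified projection-type methods for monotone variational inequalities}, SIAM J. Control Optim. 34 (1996), pp. 1814--1830.

\bibitem{upadhyaya} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A.~B. Taylor, \emph{An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit}, arXiv:2605.22929.

\bibitem{woodworth} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems 29, 2016; arXiv:1605.08003.
\end{thebibliography}

\end{document}
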